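# The Price of Freezing Frequencies in Hilbert Spaces: Bounds for Every Sequential Method and a Classification for Closed Analytic Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential method adds terms one at a time and never moves the nonlinear parameters (*frequencies*) already chosen, although it may refit the coefficients. We measure what this costs against the best $N$-term approximation.

First, consider a smooth family whose derivatives are linearly independent on a compact parameter set with interior. Fourier series, Müntz polynomials, fixed-width radial functions and logistic networks give examples. There is a target for which every sequence of frequencies infinitely often needs almost twice the optimal number of terms, whatever factors are allowed in the error. Four times that number always suffices. The gap between two and four remains open.

Second, take real coefficients and a dictionary that is a closed smooth manifold. If no extra terms are allowed, a uniform error factor for one and two terms forces the span to be finite-dimensional.

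Third, let the manifold also be analytic and connected up to sign. We determine when greedy selection with refitted coefficients is optimal for every target and every $N$. Unless two steps always give an exact fit, merely recovering the two-term targets confines the dictionary to an explicit list of matrix manifolds. The optimal ones include a continuous family on which refitting is essential.

## 1 Introduction

Let $f$ be a vector in a Hilbert space $H$, and let $\{v_\omega\}_{\omega\in\Omega}$ be a family of vectors indexed by a nonlinear parameter, the frequency. The smallest error available with $N$ terms is
$$\sigma_N(f)=\inf_{\omega_k,\lambda_k}\Big\|f-\sum_{k=1}^N\lambda_kv_{\omega_k}\Big\|.$$
Reaching it requires optimizing $N$ frequencies together.

A sequential method chooses one frequency at a time and then freezes it. The *Sequential Approximation with Optimal Coefficients* (*SAOC*) of [Romero 2000] refits every coefficient at each step, and may judge a new frequency by the error left after the refit. That paper proves convergence and argues that $N$ searches for one frequency are much easier than one search for $N$. It leaves open how much is lost in exchange.

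For rank-one matrices nothing is lost [Eckart & Young 1936]. For nearly orthogonal discrete dictionaries only constant factors are lost [Zhang 2011]. Continuous families contain almost parallel vectors, and we show that this has an unavoidable cost outside a rigid class of examples.

- **Number of terms** (Theorem 1). If the derivatives of the vectors are linearly independent on a compact parameter set with interior, no sequence of frequencies can guarantee fewer than twice the optimal number of terms. This holds even with full knowledge of $f$, unlimited computation and arbitrary prescribed factors in the error.

- **Accuracy** (Theorem 2). On a closed smooth real dictionary, an error factor $L$ without extra terms bounds $\dim H$ in terms of $L$ and the geometry of the dictionary.

- **Rigidity** (Theorems 3 and 4). For closed analytic real dictionaries, connected up to sign, we determine when *SAOC* with optimal frequencies loses nothing. Optimality at the second step implies optimality at every step. The dictionaries for which two steps always suffice are characterized but not enumerated. All the others are listed.

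Section 2 collects the results that we quote, and Section 3 gives definitions and three lemmas. The theorems are proved in Section 4 and applied in Section 5. Earlier work is discussed in Section 6, and open questions in Section 7.

## 2 Preliminaries

Except in Section 4.1 and its applications, $H$ is real. A *dictionary* is a set $D=-D$ of unit vectors (*atoms*) with dense span.

It is *closed smooth* if it is a compact smooth submanifold without boundary, of finite dimension $p\geqslant1$. It is *closed analytic* if, in addition, it is real-analytic and $D=D_0\cup(-D_0)$ for a connected component $D_0$. In that case every open piece of $D$ has dense span.

We use the following notation.

- $\mathcal C=\mathbb RD$ is the cone of multiples of atoms.
- $T_g$ is the tangent space of $D$ at $g$, and $x^\top$ is the projection of $x$ on $T_g$.
- $\hat T_x=\mathbb Rg\oplus T_g$ is the tangent space of $\mathcal C$ at a nonzero multiple $x$ of $g$.
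- $\mathcal N_g=\hat T_g^\perp$, and $Q_g$ is the orthogonal projection on $\mathcal N_g$.
- $\mathrm{II}:T_g\times T_g\to\mathcal N_g$ is the second fundamental form, and $\langle A_ys,t\rangle=\langle \mathrm{II}(s,t),y\rangle$.

A parallel normal field along a curve with velocity $t$ satisfies $\dot y=-A_yt$. By the Codazzi equation, $\langle(\nabla_uA)_ys,t\rangle$ is symmetric in $u,s,t$.

We quote four groups of results.

**(P1)** The *nullity* of a submanifold is the kernel of its second fundamental form. Where its dimension is constant, it is integrable, its leaves are open subsets of affine subspaces, and the tangent space is constant along each leaf [Dajczer & Tojeiro 2019].

**(P2)** A real-analytic set is a countable union of analytic manifolds [Bierstone & Milman 1988]. The eigenvalues of a real symmetric pencil $A+sA'$ can be arranged as analytic functions of $s\in\mathbb R$ (Rellich's theorem, see [Kato 1966]).

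**(P3)** Let $\dim H<\infty$. Suppose that $D_0$ has *constant principal curvatures*: the eigenvalues of $A_y$ are constant for every parallel normal field along every curve. Then $D_0$ is an isoparametric submanifold or a focal manifold of one [Heintze et al. 1991].

Consequently [Palais & Terng 1988], [Berndt et al. 2016], any $g\in D_0$ and any vector orthogonal to $T_g$ lie in a common subspace $\mathfrak a$, called a *section*, with these properties:

- $\mathfrak a$ carries a finite reflection group $W$, and $\mathcal V=D_0\cap\mathfrak a$ is a $W$-orbit. The projection of $D_0$ on $\mathfrak a$ is $\operatorname{conv}\mathcal V$.
- There is an orthogonal decomposition $H=\mathfrak a\oplus\bigoplus H_\alpha$, with one nonzero summand for each pair of roots $\pm\alpha$.
- For $x\in\mathcal V$, $T_x$ is the sum of the $H_\alpha$ with $\langle\alpha,x\rangle\neq0$. On such an $H_\alpha$, the shape operator of $y\in\mathfrak a$ at $x$ equals $-\langle\alpha,y\rangle/\langle\alpha,x\rangle$.

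Suppose that the root system is irreducible, and either has rank at least 3 [Thorbergsson 1991] or is $A_2$ [Cartan 1939]. Then, up to translation by a $W$-fixed vector, $D_0$ is an orbit of the isotropy representation of an irreducible symmetric space with Weyl group $W$.

**(P4)** For such a representation, the sections are the maximal commuting subspaces, and they are all conjugate. A point $h$ is critical for $\langle y,\cdot\rangle$ on its orbit if and only if $y$ and $h$ commute. The projection of any orbit on a section is the convex hull of their intersection [Kostant 1973]. We use the classification of symmetric spaces in [Helgason 1978].

## 3 Definitions and basic properties

**Definition.** The errors of a sequence of frequencies are
$$E_N(f)=\operatorname{dist}\big(f,\operatorname{span}(v_{\omega_1},\dots,v_{\omega_N})\big).$$
An *optimal SAOC* chooses each $\omega_N$ to minimize $E_N(f)$, given the earlier frequencies. Its first atom is a *best atom* of $f$.

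A dictionary has *property* (R) if every combination $f$ of two atoms has a best atom $g$ with $\inf_{h\in D}\operatorname{dist}(f,\operatorname{span}(g,h))=0$.

**Definition.** Up to a linear isometry, a dictionary is:

- *Of type 0* if, for every $g\in D$ and nonzero $\nu\in\mathcal N_g$, the plane $\operatorname{span}(g,\nu)$ contains an atom other than $\pm g$.

- *Of type I* if it consists of the unit vectors, for the Frobenius inner product, in one of these sets:
  1. the rank-one $m\times n$ matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$, with $m,n\geqslant3$;
  2. the rank-one complex symmetric or quaternionic skew-Hermitian matrices of order at least 3;
  3. the rank-two real or complex skew-symmetric matrices of order at least 6;
  4. the rank-one elements of the complexified algebra of Hermitian $3\times3$ octonion matrices;
  5. the multiples of involutions among the traceless Hermitian $4\times4$ quaternion matrices.

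- *Of type II$(n,\rho)$* if it consists of the rank-one orthogonal projections and their negatives in the Hermitian $n\times n$ matrices, with
$$\langle A,B\rangle=(1-\rho)\operatorname{Re}\operatorname{tr}(AB)+\rho\operatorname{tr}A\operatorname{tr}B,\qquad -\tfrac1{n-1}\leqslant\rho<1.$$
The entries are in $\mathbb R$, $\mathbb C$ or $\mathbb H$ with $n\geqslant3$, or are octonions with $n=3$. At the left endpoint we require $n\geqslant4$ and take the quotient by the multiples of the identity.

**Remarks.**

- The residue of a best atom $g$ lies in $\mathcal N_g$. Hence, in type 0, every target is fitted exactly in two steps, and $\dim H\leqslant 2p+2$.
- Types I and II are orbits as in (P4), with a fixed line added in type II when $\rho>-1/(n-1)$. In type I, $\mathcal V$ is an orthonormal basis together with its negatives. In type II, it consists of $n$ unit vectors with mutual inner products $\rho$.

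**Lemma 1.** Let $D$ be closed smooth, $g_j\to g$ in $D$, $r_j\perp g_j$ and $r_j\to r\notin T_g$. Suppose that $\inf_h\operatorname{dist}(r_j,\operatorname{span}(g_j,h))=0$ for every $j$. Then $r\in\operatorname{span}(g,h)$ for some atom $h\neq\pm g$.

**Proof.** Choose atoms $h_j\ne\pm g_j$ whose normalized components orthogonal to $g_j$ tend to $r/\|r\|$. We may assume that $h_j\to h$. If $h=\pm g$, then $r$ is a limit direction of chords shrinking to $g$, so $r\in T_g$. Hence $h\neq\pm g$, and we can pass to the limit. □

**Lemma 2.** If $D$ is closed smooth and has property (R), then $Q_g\mathcal C\subseteq\mathcal C+\mathbb Rg$ for every $g\in D$.

**Proof.** Let $x\in\mathcal C$ with $Q_gx\ne0$. Let $g_\delta$ be the atom given by (R) for $g+\delta x$, signed so that $\langle g_\delta,g\rangle\geqslant0$. Its residue is $r_\delta=Q_{g_\delta}(g+\delta x)$, of norm at most $\delta\|x\|$.

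Thus $g_\delta-g=O(\delta)$ and $Q_{g_\delta}g=O(\delta^2)$. It follows that $r_\delta/\delta\to Q_gx$, and Lemma 1 applies. □

**Lemma 3.** Let $D$ be closed analytic and $Q$ an orthogonal projection. Let $Z\subset QH\setminus\{0\}$ be an analytic submanifold whose second fundamental form $B$ is nowhere zero and whose nullity $\Delta$ has constant dimension. Suppose that an analytic map $\varphi:Z\to\mathcal C$ satisfies

(a) $Q\varphi(\nu)=\nu$ and $Q\hat T_{\varphi(\nu)}=T_\nu Z$;

(b) $d\varphi$ is constant along the leaves of $\Delta$.

If $\psi$ is analytic on $Z$ and $\nabla\psi\in\Delta$ everywhere, then $\nabla\psi(\nu)\in\mathbb R\nu$.

**Proof.** Put $\xi=\nabla\psi$, and suppose that $\nu$ and $\xi(\nu)$ are independent on some open set. Since $\xi\in\Delta$, its derivative in $H$ is the symmetric operator $M=\operatorname{Hess}\psi$ on $T_\nu Z$. Let $k(\nu)\in QH$ be a unit normal field to $Z$, and define
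$$\Phi_s(\nu)=\varphi(\nu)+s\,d\varphi_\nu(\xi(\nu)).$$
For small $s$, (P1) and (b) give $\Phi_s(\nu)=\varphi(\nu+s\xi(\nu))$. Therefore
$$\Phi_s(\nu)\in\mathcal C,\qquad k(\nu)\perp\hat T_{\Phi_s(\nu)},\qquad d\Phi_s=d\varphi\circ(I+sM).$$
The vector $Q\Phi_s=\nu+s\xi$ never vanishes, and $\mathcal C\setminus\{0\}$ is a closed analytic submanifold of $H\setminus\{0\}$. So these three relations continue analytically to every real $s$.

Let $w,w'$ be eigenvectors of $M$, with eigenvalues $\lambda,\lambda'$. Differentiate $\langle k,d\Phi_s(\cdot)\rangle=0$ in the direction $w$ and evaluate at $w'$. By compactness, the second fundamental form of $\mathcal C$ at $x$ has norm $O(1/\|x\|)$. Using (a), we obtain
$$|1+s\lambda'|\,|\langle B(w,w'),k\rangle|\leqslant C\,\frac{|1+s\lambda|\,|1+s\lambda'|}{\|\nu+s\xi\|},$$
with $C$ independent of $s$. Cancel $|1+s\lambda'|$ and let $s\to-1/\lambda$, or $s\to\infty$ if $\lambda=0$. This gives $B=0$, a contradiction. □

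## 4 Main results

### 4.1 The price in number of terms

Here the scalars may be real or complex. Let $\Omega\subset\mathbb R^p$ be compact with nonempty interior, and let $v$ be smooth near $\Omega$. We say that $v$ has *independent derivatives* if the vectors $\partial^\alpha v(\omega)$, for all $\omega\in\Omega$ and all multi-indices $\alpha$, are linearly independent.

**Lemma 4.** Let $v$ have independent derivatives. For all $m,J$ there is $C$ such that
$$|u(P)|\leqslant C\|P\|\,\|u(v)\|$$
for every combination $u$ of at most $m$ point evaluations in $\Omega$ and every polynomial $P$ of degree at most $J$. Here $\|P\|$ is the largest modulus of a coefficient.

**Proof.** Take $J\geqslant m-1$ and extend $v$ smoothly to a ball containing $\Omega$. If the claim fails, there are functionals $u_k$ of norm 1 on these polynomials with $u_k(v)\to0$.

Every $\Phi\in C^{m-1}$ is interpolated at any $m$ points of the ball by a polynomial of degree below $m$ and norm $O(\|\Phi\|_{C^{m-1}})$, uniformly in the points [Kergin 1980]. So the $u_k$ are bounded in the dual of $C^{m-1}$.

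A subsequence converges weakly to a nonzero distribution $u$ supported on at most $m$ points of $\Omega$. Then $u(v)=0$ is a nontrivial relation among derivatives of $v$. □

**Lemma 5.** Let $v$ have independent derivatives, $n_0\geqslant1$ and $n_1=2n_0^2+n_0+1$. Let $\mu$ be the uniform measure on $n_1+1$ points of $[-1,1]$, and let $\omega_0$ be interior to $\Omega$. Put
$$f_\delta=\int v\big(\omega_0+(\delta s,0,\dots,0)\big)\,d\mu(s).$$

(L5a) $\sigma_N(f_\delta)=O(\delta^{2N})$ for $N\leqslant n_1$.

(L5b) For every $A$ and all sufficiently small $\delta$, every sequence of frequencies has $E_n(f_\delta)>A\delta^{n+1}$ for some $n\in[n_0,n_1]$.

**Proof.**

(L5a) Apply the $N$-point Gauss rule of $\mu$ and Taylor's formula.

(L5b) Suppose that there are counterexamples along a sequence $\delta\to0$. Let $\delta s_j$ be the first coordinate of $\omega_j-\omega_0$, and define
$$\pi_n(s)=\prod_{j\leqslant n}(s-s_j),\qquad a^n_i=\int\pi_n(s)s^i\,d\mu(s).$$
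Then $a^{n+1}_i=a^n_{i+1}-s_{n+1}a^n_i$.

Pass to a subsequence along which $\operatorname{val}z=\lim\log|z|/\log\delta\in(-\infty,\infty]$ exists for each $s_j$ and each $a_i^n$. The valuation of a product is the sum of the valuations. That of a sum is at least their minimum, with equality if they differ. Also $\operatorname{val}a^n_i\geqslant-n$.

As a polynomial in $\omega$, $\delta^{n+i}\pi_n(s)s^i$ has bounded coefficients and vanishes at $\omega_1,\dots,\omega_n$. Apply Lemma 4 to the functional that represents the residue of $f_\delta$. This gives
$$\operatorname{val}a^n_i\geqslant1-i\qquad(n_0\leqslant n\leqslant n_1,\ i\leqslant n_0).\tag{1}$$

Fix $\eta\in(1/(2n_0),1/n_0)$ different from every $-\operatorname{val}s_j$. Put
$$w_n=\min_{i\geqslant0}\,(\operatorname{val}a^n_i+\eta i),$$
and let $i_n$ be the largest minimizing index.

The moment matrix of $\mu$ of order $n_0+1$ is invertible. Hence $\max_{i\leqslant n_0}|a_i^{n_0}|$ is comparable to $\|\pi_{n_0}\|\geqslant1$, and it dominates every $a^{n_0}_i$ up to a constant. Therefore $w_{n_0}\leqslant\eta n_0<1$ and $i_{n_0}\leqslant n_0$.

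Whenever $w_n<1$, (1) forces $i_n\geqslant1$. The recurrence then gives two cases.

- If $\operatorname{val}s_{n+1}>-\eta$, then $w_{n+1}=w_n-\eta$ and $i_{n+1}=i_n-1$.
- If $\operatorname{val}s_{n+1}<-\eta$, then $w_{n+1}=w_n+\operatorname{val}s_{n+1}$ and $i_{n+1}=i_n$.

By induction, $i_{n_1}\leqslant n_0$ and $w_{n_1}<1-\eta(n_1-n_0)<1-n_0$. This contradicts (1). □

**Theorem 1.**

(T1a) For any family $v$, any $f$ and any positive numbers $\varepsilon_N$, some sequence of frequencies has $E_{4N}(f)\leqslant\sigma_N(f)+\varepsilon_N$ for all $N$.

(T1b) Let $v$ have independent derivatives on a compact set with interior, and let $L_1,L_2,\dots$ be any positive numbers. There is $f$ in the closed span of the family, with all $\sigma_N(f)>0$, such that for every sequence of frequencies and every $\theta\in[1,2)$,
$$E_{\lfloor\theta N\rfloor}(f)>L_N\,\sigma_N(f)\quad\text{for infinitely many }N.$$

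**Remarks.**

- (T1a) is the standard doubling argument, as in [Chrobak et al. 2008]. It asserts existence and is not a statement about *SAOC*.
- (T1b) covers every rule for choosing frequencies and coefficients, provided that the chosen frequencies stay frozen.

**Proof.**

(T1a) Concatenate the frequencies of sufficiently good approximations with $1,2,4,\dots$ terms. The first block of size at least $N$ ends before position $4N$.

(T1b) We construct $f=\sum_k\tau_kf_k$ inductively. Let $m$ be the total number of terms in the blocks before the $k$th. Apply Lemma 5 with $n_0=(k+1)(m+1)$. Let $C$ be the constant in (L5a), and put
$$A=2+(C+1)\max_{N\leqslant n_1+m}L_N.$$
Choose $\delta<1$ small enough for both parts of the lemma, and let $f_k=f_\delta$. Choose the later positive weights so small that the tail after the $k$th block has norm at most $\tau_k\delta^{n_1+1}$.

Given any sequence of frequencies, put the $m$ frequencies of the earlier blocks in front of it. By (L5b), for some $n\in[n_0,n_1]$,
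$$E_{n-m}(f)\geqslant\tau_k(A-1)\delta^{n+1}.$$
For $N=m+\lceil(n+1)/2\rceil$, (L5a) gives $\sigma_N(f)\leqslant\tau_k(C+1)\delta^{n+1}$. Thus $E_{n-m}(f)>L_N\sigma_N(f)$.

As $k\to\infty$, we have $N\to\infty$ and $(n-m)/N\to2$, which proves the inequality. Finally, $E_{n_0-m}(f)\geqslant\tau_k\delta^{n_1+1}$ for every sequence, so no $\sigma_N(f)$ vanishes. □

### 4.2 The price in accuracy

For a closed smooth dictionary, define the finite number
$$\kappa=\sup_{h\neq\pm g}\frac{\|Q_gh\|}{1-\langle g,h\rangle^2}.$$

**Theorem 2.** Let $D$ be closed smooth. Suppose that every combination $f$ of two atoms admits an atom $g$ with
$$\operatorname{dist}(f,\mathbb Rg)\leqslant L\sigma_1(f),\qquad\inf_h\operatorname{dist}(f,\operatorname{span}(g,h))=0.$$
Then $\dim H$ is at most the number of open geodesic balls of radius $1/(6\kappa L+2)$ needed to cover $D$.

**Remark.** The hypothesis holds if some sequential method guarantees $E_N\leqslant L\sigma_N$ for $N=1,2$. In infinite dimension, therefore, no such method exists. Linear independence is not assumed.

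**Proof.** Let $\gamma$ be a unit-speed geodesic with $\gamma(0)=g$ and $\dot\gamma(0)=t$. Put $\nu=\mathrm{II}(t,t)$, so that $\|\nu\|\leqslant2\kappa$. Suppose that $\nu\ne0$, and consider
$$f_\delta=\tfrac12\big(\gamma(\delta)+\gamma(-\delta)\big)=\big(1-\tfrac{\delta^2}2\big)g+\tfrac{\delta^2}2\nu+o(\delta^2).$$
Up to sign, the atom supplied by the hypothesis is within $O(\delta^2)$ of $g$. Along a subsequence, its residue times $2/\delta^2$ tends to a vector $r=\nu+u$, with $u\in T_g$ and $\|r\|\leqslant L\|\nu\|$.

By Lemma 1, $r=\lambda(h-\langle h,g\rangle g)$ for some atom $h$. Then $\|\nu\|=|\lambda|\|Q_gh\|\leqslant\kappa\|r\|^2/|\lambda|$. With $a=2\kappa L$, this gives $2|\lambda|\leqslant a^2$. Also $\|u\|\leqslant a$.

For $y\in H$, let $M_0,M_1,M_2$ be the maxima of $|\langle y,\gamma\rangle|$, $|\langle y,\dot\gamma\rangle|$, $|\langle y,\ddot\gamma\rangle|$ over all unit-speed geodesics. Since $\ddot\gamma(0)=\nu-g=r-u-g$,
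$$M_2\leqslant(1+a^2)M_0+aM_1.$$
The case $\nu=0$ is consistent with this bound. Landau's inequality $M_1^2\leqslant2M_0M_2$ now gives $M_1\leqslant(3a+2)M_0$.

If $y$ is orthogonal to the centres of the covering balls, it follows that $M_0=0$, and so $y=0$. □

### 4.3 Rigidity

Let $W$ be a finite reflection group and $\mathcal V$ an orbit of unit vectors. Call two nonparallel vectors $g,h\in\mathcal V$ a *good pair* if every root is orthogonal to $g$, or is orthogonal to $h$, or lies in $\operatorname{span}(g,h)$.

**Lemma 6.** Suppose that $\mathcal V$ spans a space of dimension at least 3 and contains a good pair. Then one of the following holds:

(a) $\mathcal V=\{\pm e_1,\dots,\pm e_n\}$ for an orthonormal basis, and $W$ is $B_n$ or $D_n$.

(b) $\mathcal V$ consists of $n\geqslant3$ vectors with equal mutual inner products, and $W$ is the symmetric group on them.

**Proof.** Put $\Pi=\operatorname{span}(g,h)$, and let $\Lambda$ be the span of the roots not orthogonal to $g$. Each reflection preserves $\Lambda$. Hence $\mathcal V\subset g+\Lambda$, and $h$ defines the same space $\Lambda\ne0$.

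Since $\mathcal V\not\subset\Pi$, some root outside $\Pi$ is not orthogonal to $g$. Likewise, some root outside $\Pi$ is not orthogonal to $h$. The nonzero projections on $\Pi$ of the roots outside $\Pi$ therefore determine exactly the two lines orthogonal to $g$ and to $h$. So a reflection with root in $\Pi$ permutes $\mathbb Rg$ and $\mathbb Rh$.

Some root $\alpha$ is orthogonal to neither vector, because otherwise $h\perp\Lambda$. It lies in $\Pi$. Its reflection $s_\alpha$ cannot fix both lines, so it swaps them. Changing the sign of $h$ if necessary, assume that $h=s_\alpha g$.

Let $\gamma$ be a root such that $h'=s_\gamma g$ is parallel to neither $g$ nor $h$. Then $\gamma\notin\Pi$, $\gamma\perp h$ and $\gamma\not\perp\alpha$. In the plane $\operatorname{span}(\alpha,\gamma)$, every root other than $\pm\alpha$ is orthogonal to $g$ or $h$. That plane therefore has exactly three root lines. Consequently,

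(∗) $s_\alpha$ and $s_\gamma$ generate the symmetric group on $\{g,h,h'\}$.

In particular, the three pairs are good and have equal inner products.

Join two lines spanned by elements of $\mathcal V$ when a reflection swaps them. This graph is connected. By (∗), each edge meeting a good edge is good, and the two edges lie in a triangle. So the graph is complete and all its edges are $W$-conjugate.

If both $g-h$ and $g+h$ are root directions, apply (∗) to each. We get $\langle g,h'\rangle=\langle g,h\rangle=-\langle g,h\rangle$. All the lines are then orthogonal, which gives (a).

Otherwise each pair of lines is swapped by exactly one reflection. No root is parallel to $g$, since reflecting $\alpha$ in it would give the second root direction. Represent each other line by the image of $g$ under the reflection that swaps it with $\mathbb Rg$. By (∗), these representatives and $g$ have equal inner products, and their transpositions are reflections. Every reflection moves some line, so it is one of these transpositions. This gives (b). □

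**Theorem 3.** A closed analytic dictionary with property (R) is of type 0, I or II. In particular,
$$\dim H\leqslant\max\{2p+2,\ (p+1)(p+2)/2\}.$$

**Remarks.**

- No finite dimension, symmetry or orthogonality between the selected atoms is assumed.
- Property (R) concerns only noiseless two-term targets. It follows from a bound $E_2\leqslant L\sigma_2$ for the optimal *SAOC* with any constant $L$.

**Proof.**

*Step 1. A local family of second atoms.* Let $d$ be the largest rank of $Q_g$ on $\hat T_x$, over $g\in D$ and nonzero $x\in\mathcal C$. If $d=0$, then $\mathcal N_g=0$ and $D$ is of type 0. Assume that $d\geqslant1$.

The map $\Psi(g,x)=(g,Q_gx)$ has maximal rank $p+d$. By Lemma 2, every value with $Q_gx\ne0$ is already taken on the analytic set $\{x^\top=0\}$. By (P2) and a dimension count, this set contains a $(p+d)$-manifold on which $\Psi$ is an immersion. Such a manifold can be found over any nonempty open set of $g$.

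By the constant rank theorem, $\Psi$ is locally a submersion from an open set $\mathcal U$ onto an analytic manifold $\mathcal Z$ of pairs $(g,\nu)$ with $\nu\neq0$. This submersion has an analytic right inverse
$$h=\nu+c(g,\nu)\,g\in\mathcal C.$$
We shrink $\mathcal Z$ and $\mathcal U$ when necessary, keeping the fibres $Z_g\subset\mathcal N_g$ connected. They have dimension $d$, and $\nu\in T_\nu Z_g=Q_g\hat T_h$. Put
$$K_\nu=\mathcal N_g\ominus T_\nu Z_g=(\hat T_g+\hat T_h)^\perp.$$

If $g$ moves with velocity $t$ and $x$ is fixed, the normal derivative of $Q_gx$ is $-\mathrm{II}(t,x^\top)$. For $x=h$ it vanishes. Hence parallel transport locally preserves $\mathcal Z$. Computing the tangent space of $\mathcal Z$ from another point $x$ of the same fibre of $\Psi$ then gives $\mathrm{II}(t,x^\top)\in T_\nu Z_g$. Equivalently,
$$A_kx^\top=0\qquad\big((g,x)\in\mathcal U,\ k\in K_{Q_gx}\big).\tag{2}$$
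Differentiating along that fibre at $h$ shows that $A_ku^\top=0$ for all $u\in\hat T_g\cap\hat T_h$.

Under parallel transport of $\nu$, we have $\dot h=(c-A_\nu)t+\dot c\,g$. This vector lies in $\hat T_g\cap\hat T_h$, a space of dimension $p+1-d$. Therefore
$$A_k(A_\nu-c)=0\quad(k\in K_\nu),\qquad\operatorname{rank}(A_\nu-c)\leqslant p+1-d.\tag{3}$$

*Step 2. The case $d=\dim\mathcal N_g$.* If $d=1$, then $Q_g\mathcal C=\mathcal N_g$, and Lemma 2 gives type 0.

If $d\geqslant2$, (3) makes $c$ an eigenvalue of $A_\nu$. For $y\in\mathcal N_g$ not parallel to $\nu$, (P2) extends $c(g,\nu+sy)$ analytically to all real $s$. The curve $\nu+sy+cg$ avoids zero, so it remains in $\mathcal C$.

Thus $\mathcal N_g\subset\mathcal C+\mathbb Rg$ for a dense set of $g$, and for every $g$ by Lemma 1. Again $D$ is of type 0.

From now on, $K_\nu\neq0$.

*Step 3. Lemma 3 applies to $Z_g$.* Let $U_\nu$ be the span of the ranges of $A_k$, for $k\in K_\nu$. We claim that $U_\nu$ cannot vanish on an open subset of $\mathcal Z$.

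Otherwise $\mathrm{II}$ at $g$ takes values in $\hat T_g+\hat T_x$ on an open set of pairs. By analyticity this holds wherever that sum has maximal dimension, and so it also holds with $g$ and $x$ interchanged. The sum is then locally constant and contains an open piece of $\mathcal C$. It equals $H$, contradicting $K_\nu\neq0$.

Every open piece of $Z_g$ has dense span in $\mathcal N_g$, so none is flat. After shrinking, we may assume that:

- $U_\nu\ne0$, and the eigenvalues of $A_\nu$ have constant multiplicities;
- $Z_g$, and $\mathcal C$ near $g$, have nonzero second fundamental forms and nullities of constant dimension.

By (3), $A_\nu=c$ on $U_\nu$. For a unit vector $t\in U_\nu$, the derivative of this eigenvalue along $Z_g$ is $dc(w)=\langle A_wt,t\rangle$. The space $U_\nu$ depends only on $T_\nu Z_g$, so $dc$ is constant along nullity leaves.

Lemma 3 therefore applies to $Z_g$, with $\varphi(\nu)=\nu+cg$. It also applies to $\mathcal C$ near $g$, with $Q$ and $\varphi$ the identity.

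One consequence is that *the spaces $K_\nu$, for $\nu\in Z_g$, have dense span in $\mathcal N_g$*. Indeed, a vector $y$ orthogonal to all of them is a constant tangent field. It is the gradient of $\langle y,\cdot\rangle$ and lies in the nullity. By Lemma 3 it is parallel to every $\nu$, and so it is zero.

*Step 4. The eigenvalues other than $c$.* Let $\mu\neq c$ be an eigenvalue of $A_\nu$, with a local unit eigenvector field $e$. By (3), $A_ke=0$ for $k\in K_\nu$. Hence both $\mathrm{II}(e,e)$ and its derivatives $2\mathrm{II}(e,\dot e)$ along $Z_g$ are tangent to $Z_g$.

Since $d\mu(w)=\langle A_we,e\rangle$, we have $\nabla\mu=\mathrm{II}(e,e)$, and this gradient lies in the nullity. Lemma 3 makes it radial. The eigenvalues other than $c$ thus have the form $\mu_i(g)\|\nu\|$, and their unit eigenvectors satisfy
$$\mathrm{II}(e,e)=\mu_i(g)\,\nu/\|\nu\|.\tag{4}$$

We show that $\mu_i$ does not depend on $g$. Write $C_y(u)=(\nabla_uA)_y$, and differentiate (3) with $\nu$ and $k$ parallel:
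$$C_k(u)(A_\nu-c)+A_k\big(C_\nu(u)-\dot c\big)=0.$$
Pairing with $e$ on both sides gives $\langle C_k(u)e,e\rangle=0$ for all $u$. By Codazzi, $C_k(e)e=0$. Now take $u=e$ and apply the identity to $e$, obtaining $A_kC_\nu(e)e=0$.

Codazzi also gives $C_\nu(e)e=\|\nu\|\nabla\mu_i$, where the gradient is now on $D$. By Step 3, every $A_y$ annihilates $\nabla\mu_i$. Extend $\mu_i$ to $\mathcal C$ homogeneously of degree zero. Lemma 3 makes its gradient radial, and hence zero.

Finally, some $\mu_i$ is nonzero. Otherwise $A_\nu=c\,\Pi_\nu$, where $\Pi_\nu$ is the projection on the eigenspace of $c$. If $\Pi_\nu\neq I$, then $c\neq0$ throughout $Z_g$, and (4) gives $\Pi_{\nu'}e=0$ for every $e\in\ker\Pi_\nu$ and $\nu'\in Z_g$.

In either case $\Pi_\nu$ is a fixed projection, every $A_y$ is a multiple of it, and $U_\nu$ is its range. By (2), an open piece of $\mathcal C$ is orthogonal to this nonzero range, which is impossible. We may therefore assume that $\mu_1\neq0$.

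*Step 5. The manifold $Z_g$ lies over a compact orbit.* By (4), $Z_g\subset\{\pm\mathrm{II}(t,t)\}$. So $\mathcal N_g$ is spanned by the values of $\mathrm{II}$. This proves that $H$ is finite-dimensional and gives the stated bound.

The map $\mathrm{II}(t,\cdot)$ is a limit of rescaled restrictions of $Q_g$ to nearby tangent spaces, so its rank is at most $d$. Thus $Z_g$ lies in a semialgebraic set of dimension $d$. Its Zariski closure $\overline Z$ has the same dimension.

For $s,t\in T_g$, consider the skew operator on $\mathcal N_g$ given by
$$R_{s,t}\,y=\mathrm{II}(s,A_yt)-\mathrm{II}(t,A_ys).$$
By (3), $A_k$ and $A_\nu$ commute, so $R_{s,t}\nu\in T_\nu Z_g$.

These vectors span $T_\nu Z_g\cap\nu^\perp$. To see this, take $w$ in that space and an eigenvector field for $\mu_1$ whose derivative $\dot e$ along $w$ is orthogonal to the eigenspace. Write $\dot e=(\mu_1\|\nu\|-A_\nu)s$. Differentiating (4) gives
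$$R_{s,e}\,\nu=\mathrm{II}(e,\dot e)=\frac{\mu_1w}{2\|\nu\|}.$$

A linear vector field tangent to $Z_g$ preserves the ideal of polynomials vanishing on it. Hence $\overline Z$ is invariant under positive dilations and the flows of the $R_{s,t}$. Let $O_g$ be the orbit of $\nu/\|\nu\|$ under the identity component of the compact group of orthogonal maps preserving $\overline Z$. Then
$$Z_g\subset\mathbb R_+O_g\subset\overline Z.$$
So $O_g$ is a compact connected analytic manifold of dimension $d-1$. It spans $\mathcal N_g$, and any open piece of $Z_g$ determines it.

*Step 6. Constant principal curvatures.* Let $m_i$ be the multiplicity of $\mu_i$, and put $r=\sum m_i<p$. For $\nu\in O_g$, extend the earlier definitions by
$$K_\nu=\mathcal N_g\ominus(\mathbb R\nu+T_\nu O_g),\qquad c(\nu)=\frac{\operatorname{tr}A_\nu-\sum m_i\mu_i}{p-r}.$$
On the open piece coming from $Z_g$, (3) gives, for $k\in K_\nu$ and real $a$,
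$$\det(z-A_{a\nu+k})\,(z-ac)^r=\det(z-ac-A_k)\prod_i(z-a\mu_i)^{m_i}.\tag{5}$$
Both (5) and $A_kA_\nu=cA_k$ extend analytically to all of $O_g$.

For each $\nu\in O_g$ there is a unit vector $e$ such that
$$\mathrm{II}(e,e)=\mu_1\nu,\qquad A_ye=\mu_1\langle y,\nu\rangle e\quad(y\in\mathbb R\nu+K_\nu).\tag{6}$$
On the dense set where $c\neq\mu_1$, take any unit $\mu_1$-eigenvector of $A_\nu$. It is annihilated by $A_k$. Also $\langle A_we,e\rangle=0$ for $w\in T_\nu O_g$, since the eigenvalue and its multiplicity are locally constant. This proves (6) there, and the remaining points follow by taking limits.

Fix $\nu\in O_g$ and a nonzero $k\in K_\nu$. Let $\nu'\in O_g$ maximize $|\langle k,\nu'\rangle|$, so that $k\in\mathbb R\nu'+K_{\nu'}$. The vector $e'$ given by (6) for $\nu'$ is an eigenvector of $A_k$ with nonzero eigenvalue. Hence $A_\nu e'=c(\nu)e'$, and
$$c(\nu)=\langle\mathrm{II}(e',e'),\nu\rangle=\mu_1\langle\nu',\nu\rangle.$$
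Thus $\mu_1$ and the Euclidean geometry of $O_g$ determine $c$. Parallel transport $\tau$ along a short curve from $g$ to $g'$ carries $O_g$ onto $O_{g'}$, by Step 1. It therefore preserves $c$.

Let $F(y)$ be the sum of the absolute differences between the ordered eigenvalues of $A_y$ and $A_{\tau y}$. This is also the $L^1$ norm of the difference of their counting functions. Comparing (5) at $g$ and $g'$ gives
$$F(a\nu+k)=F(k).$$
Every unit vector $y$ can be written as $a\nu+k$ with $k\in K_\nu$ and $\|k\|<1$, by maximizing $|\langle y,\nu\rangle|$ over $O_g$. Since $F$ is continuous and homogeneous of degree one, its maximum on the unit sphere is zero.

It follows that $\operatorname{tr}\big(A_y^j(\nabla_uA)_y\big)=0$ for all $j,y,u$, on an open subset of $D$. By analyticity, the component $D_0$ containing $g$ has constant principal curvatures.

*Step 7. The list.* Rescale $h=\nu+cg$ so that it lies in $D_0$. By (P3), some section $\mathfrak a$ contains $g$ and $h$, and $\mathcal V$ spans $\mathfrak a$. We have $\dim\mathfrak a\geqslant3$, since otherwise $\hat T_g+\hat T_h=H$.

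Every $k\in\mathfrak a$ orthogonal to $g$ and $h$ belongs to $K_\nu$. The shape operator of $h$ at $g$ is a nonzero multiple of $A_\nu-c$. Thus (3) says that
$$\langle\alpha,k\rangle\langle\alpha,h\rangle=0\quad\text{whenever }\langle\alpha,g\rangle\ne0.$$
In other words, $(g,h)$ is a good pair.

By Lemma 6 and (P3), $D_0$ comes from a symmetric space with Weyl group $B_n$, $D_n$ or $A_{n-1}$, where $n\geqslant3$. In case (a) of the lemma, the classification gives these Lie algebras and orbits:

| Lie algebra | Item of type I |
|---|---|
| $\mathfrak{so}(m,n)$, $\mathfrak{su}(m,n)$, $\mathfrak{sp}(m,n)$ | 1 |
| $\mathfrak{sp}(n,\mathbb R)$, $\mathfrak{sp}(n,\mathbb C)$ | 2 |
| $\mathfrak{so}(m,\mathbb C)$, $\mathfrak{so}^*(2m)$ | 3 |
| $\mathfrak e_{7(-25)}$ | 4 |
| $\mathfrak{sl}(4,\mathbb H)$, through $A_3=D_3$ | 5 |

For $D_4$, the three possible orbits are equivalent by triality.

In case (b), the algebras are $\mathfrak{sl}(n,\mathbb F)$, with $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, and $\mathfrak e_{6(-26)}$. The atoms are a fixed multiple of the traceless parts of the rank-one projections, translated by a fixed orthogonal vector. This is type II. □

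### 4.4 Optimality

*Forward selection* means an optimal *SAOC* on a finite set, with any rule for ties.

**Lemma 7.** Let $g_1,\dots,g_n$ be unit vectors with mutual inner products $\rho$, spanning at least three dimensions.

(L7a) If $\rho\geqslant0$, or $(n,\rho)=(4,-1/3)$, forward selection finds a best subset of every size for every target.

(L7b) Otherwise some target has a unique best vector, and that vector belongs to no best pair.

**Proof.** Write $b_i=\langle f,g_i\rangle$.

(L7a) The case $\rho=0$ is clear. For $\rho>0$, put
$$\beta=\frac{1-\rho}\rho,\qquad m(S)=\frac{\sum_{i\in S}b_i}{|S|+\beta}.$$
Inverting the Gram matrix shows that adding $j$ to $S$ reduces the squared error by $(b_j-m(S))^2$ times a positive factor depending only on $|S|$.

It suffices to prove that every best set $S$ extends to a best set with one more element. Choose a best set $T$ of that size with $|S\cap T|$ maximal, and suppose that $S\not\subset T$. For $s\in S\setminus T$ and $t\in T\setminus S$,
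$$|b_s-m(S-s)|\geqslant|b_t-m(S-s)|,\qquad|b_t-m(T-t)|>|b_s-m(T-t)|.$$
So $b_s\ne b_t$, no $b_s$ lies between two $b_t$, and no $b_t$ lies between two $b_s$. Changing the sign of $f$ if necessary, all the $b_s$ exceed all the $b_t$.

Take the smallest $b_s$, the largest $b_t$ and their midpoint $z$. The inequalities give $m(S-s)\leqslant z<m(T-t)$. But $m(A)\leqslant z$ means $\sum_{i\in A}(b_i-z)\leqslant\beta z$. Passing from $S-s$ to $T-t$ removes positive summands and adds negative ones, a contradiction.

For $(4,-1/3)$, the four lines are the diagonals of a cube. By symmetry, assume that $f=(x,y,z)$ with $x\geqslant y\geqslant z\geqslant0$, and that $(1,1,1)$ is selected first. The pairs span the six planes on which two coordinates agree up to sign. One of $x=y$ and $y=z$ is a nearest such plane, and both contain $(1,1,1)$. The third step is exact.

(L7b) Take $b=(1,-a,-a,0,\dots,0)$ with $a<1$ close to 1. If $\rho=-1/(n-1)$, then $n\geqslant5$, and we instead set $b_4=b_5=a-\frac12$ so that $\sum b_i=0$.

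The squared projection on a pair is $(b_i^2+b_j^2-2\rho b_ib_j)/(1-\rho^2)$. As $a\to1$, the numerator for $\{2,3\}$ tends to $2+2|\rho|$. Every pair containing 1 has a smaller limit. □

**Theorem 4.** For a closed analytic dictionary, the following are equivalent:

(T4a) Every $f$ has a best atom $g$ with $\inf_h\operatorname{dist}(f,\operatorname{span}(g,h))=\sigma_2(f)$.

(T4b) For every $f$, optimal frequencies exist at every step, and every optimal *SAOC* satisfies $E_N(f)=\sigma_N(f)$ for all $N$.

(T4c) The dictionary is of type 0, of type I, of type II$(n,\rho)$ with $\rho\geqslant0$, or of type II$(4,-1/3)$.

**Remark.** Refitting is essential in type II with $\rho>0$. For $f=g_1+\frac12g_2$ in a section, the first residue is $\frac12(g_2-\rho g_1)$. It has rank two, so matching the residue with another atom cannot finish the approximation.

**Proof.** Clearly (T4b) implies (T4a), and type 0 satisfies (T4b). We reduce types I and II to their sections, taking all atoms in $D_0$.

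*Best approximations.* Let $f\in\mathfrak a$. By (P4), every orbit has a point nearest to $f$ in $\mathfrak a$. The set of $N$-term combinations is invariant, so $\sigma_N(f)$ is the distance to its intersection with $\mathfrak a$.

This intersection consists of the combinations of $N$ elements of $\mathcal V$. For the classical matrix families, this is subadditivity of rank. The two octonion families and item 5 have three lines in $\mathcal V$, so only $N=2$ needs an argument.

- For octonion matrices, a rank-one element has adjugate $x^\#=0$. The expansion
$$\det(x+y)=\det x+\operatorname{tr}(x^\#\circ y)+\operatorname{tr}(x\circ y^\#)+\det y$$
shows that a sum of two such elements has determinant zero.

- In item 5, the principal-angle decomposition splits $\mathbb H^4$ into two planes on which both involutions act with trace zero. Their combinations therefore have symmetric spectrum. If $J_1,J_2,J_3$ are the diagonal involutions, then $\operatorname{tr}(\sum s_iJ_i)^3=\pm24s_1s_2s_3$, so a symmetric spectrum forces some $s_i=0$.

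Thus $\sigma_N(f)$ is the same for $D$ and for $\mathcal V$.

*Sequential approximations.* Suppose that $f$ and the selected atoms lie in $\mathfrak a$. Let $P$ be the projection on the span of those atoms, and suppose that $r=f-Pf\ne0$. An atom $h$ outside that span reduces the squared error by
$$\frac{\langle r,h\rangle^2}{1-\|Ph\|^2}.$$
Let $\gamma>0$ be the largest such gain in $\mathcal V$. The convex function $q(x)=\langle r,x\rangle^2+\gamma\|Px\|^2$ is at most $\gamma$ on $\mathcal V$, and it depends only on the projection of $x$ on $\mathfrak a$. By (P4), $q\leqslant\gamma$ on $D$. So $\gamma$ is the optimal gain over $D$, and it is attained.

Let $h$ be any atom attaining it. Its projection lies in the relative interior of a face of $\operatorname{conv}\mathcal V$ on which $q$ is constant. Both $\langle r,\cdot\rangle$ and $P$ must be constant on that face.

Let $z$ expose the face, and let $y$ be $f$ or a selected atom. Then $z+\varepsilon y$ exposes the same face for small $\varepsilon$. By (P4), $h$ commutes with both $z$ and $z+\varepsilon y$, and so with $y$. Hence the target and all the selected atoms, including $h$, again lie in a section.

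By induction, the first $N$ steps of any optimal *SAOC* are a forward selection inside some section.

*Conclusion.* By (L7a), (T4c) implies (T4b). Conversely, (T4a) implies (R), so Theorem 3 applies.

For the type II parameters not listed in (T4c), take the target of (L7b). Its best atom in $D$ is unique up to sign, because a unit vector whose projection is a unit vertex equals that vertex. Its best second gain is attained in $\mathcal V$ and falls short of the best pair. So (T4a) fails. □

## 5 Specific vectors in $H=L^2$

### 5.1 Fourier series, polynomials and translates

Exponential polynomials with distinct exponents are linearly independent. So Theorem 1 applies, on any compact parameter set with interior, to the following families:

- $e^{i\omega\cdot x}$ on a bounded open set;
- $t_1^{\omega_1}\cdots t_I^{\omega_I}$ on $[0,1]^I$, with $\omega_j>-1/2$;
- translates $\phi(x-\omega)$ of a nonzero function whose derivatives all lie in $L^2(\mathbb R^I)$, as one sees by taking Fourier transforms.

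The last case includes Gaussians of fixed width and smooth wavelets of fixed scale.

### 5.2 Neural networks

Consider logistic units $\phi(w\cdot x+b)$ on a bounded open set, with $(w,b)$ in a compact set with interior contained in $\{w_1>0\}$. The sign restriction removes the symmetry of $\phi$. These units have independent derivatives.

Indeed, a relation among derivatives extends meromorphically, and each unit contributes a sum $\sum_jP_j(x)\phi^{(j)}(w\cdot x+b)$ with polynomials $P_j$. Take a contributing unit with largest $\|w\|$. For every large prime $\ell$, no other contributing unit has the polar hyperplane $w\cdot x+b=i\pi\ell$. Its top polynomial $P_j$ therefore vanishes on infinitely many parallel hyperplanes, a contradiction.

Hence (T1b) applies to every constructive algorithm for these networks that freezes the hidden weights. For unit weights and Gaussian inputs, Theorem 4 identifies the activations that lose nothing.

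**Corollary 1.** Let $x$ be standard Gaussian in $\mathbb R^I$, with $I\geqslant3$. Let $\phi$ be nonconstant, with geometrically decreasing coefficients in the orthonormal Hermite basis. The normalized units $\phi(\omega\cdot x)$, $\|\omega\|=1$, satisfy (T4b) if and only if $\phi(t)=a+bt$ or $\phi(t)=a+bt^2$.

**Proof.** The units and their negatives form a closed analytic dictionary with $p=I-1$. If (T4b) holds, Theorem 3 bounds the dimension of their span by $I(I+1)/2$.

A nonzero Hermite coefficient of degree $j$ contributes a copy of the spherical harmonics of degree $j$. For $j\geqslant3$ this exceeds the bound. Nonzero coefficients of both degrees 1 and 2 contribute $I+I(I+1)/2$ dimensions, which also exceeds it.

Conversely, affine units are of type 0. The units $a+b(\omega\cdot x)^2$ are of type II$(I,\rho)$ over $\mathbb R$, with $\rho=(\mathbb E\phi)^2/\mathbb E\phi^2\geqslant0$. □

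## 6 Related work

### 6.1 Sequential approximation

The optimal *SAOC* is also known as forward regression or orthogonal least squares [Chen et al. 1989]. General comparisons of greedy methods with the best subset use sparse eigenvalues or restricted isometry [Das & Kempe 2011], [Zhang 2011]. Those conditions degenerate on a continuous family.

[Elvira et al. 2021] obtain exact recovery by orthogonal matching pursuit for certain nonsmooth continuous families, and exhibit its failure for Gaussians. Theorem 3 describes what even two-term recovery requires of a closed analytic family.

[Vishnevetskiy 2022] and [Vishnevetskiy 2024] give conditions that are necessary or sufficient for pure greedy approximation to coincide with best or orthogonal greedy approximation. Theorem 4 allows refitting and, within its class of dictionaries, gives a single condition that is both.

Lemma 5 rests on a classical obstruction in nested quadrature: a rule of high degree cannot be improved by adding a few nodes [Kronrod 1965], [Patterson 1968]. Here it is made robust to approximate moment matching and nodes at arbitrary scales, and transferred to general families.

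### 6.2 Matrices and tensors

Optimality for the classical matrices with the Frobenius norm is the Eckart–Young theorem and its known variants. Its failure for tensors is studied in [Stegeman & Comon 2010], and a substitute based on critical points is given in [Draisma et al. 2018]. These works start from a given format. In Theorem 3 the format is the conclusion.

### 6.3 Submanifold geometry

The closest rigidity result that we know is [Console et al. 2011]. It classifies the complete full complex projective submanifolds whose normal holonomy is not transitive. Our manifolds are real, and the hypothesis concerns approximation.

Our final step uses the same structure theory, quoted in (P3). The tangential projection $Q_g$ and the contact relation (2) come from the theory of secant varieties [Zak 1993]. Lemma 3 adapts the classical argument that bounded curvature restricts the geometry along complete nullity leaves [Dajczer & Tojeiro 2019].

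## 7 Future work

- Theorem 1 leaves the factor between two and four. We do not know its exact value for any family in Section 5.1, or whether it grows with the number of parameters.
- Theorems 3 and 4 assume real coefficients and a closed analytic manifold. The extensions to merely smooth or singular dictionaries, and to complex coefficients, are not settled here.
- Theorem 2 excludes a constant error factor in infinite dimension. It remains to classify the finite-dimensional dictionaries that admit one when the first atom need not be a best atom.
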